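# Training-Data Leakage in Private Policy Selection with Random Scoring Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can be chosen privately by running the exponential mechanism on doubly robust (DR) scores. If the nuisance models are fitted on protected records, the usual calibration protects only the scoring block. Recent work uses an adversarial scoring block to show that DR accuracy does not repair this. We determine what the same mechanism reveals about the training block when the scoring block is an i.i.d. sample, which the observer may know in full. For $M$ policies, $n$ scoring records, nondegenerate outcome noise, and sup-norm nuisance errors $r_\mu,r_e$, the largest possible leakage in total variation has order
$$\min\{1,\ (r_\mu+r_e)\log M+r_\mu r_e\sqrt{n\log M}\}$$
once $n\varepsilon^2\gtrsim\log^3M$. For $L_p$ errors we determine the rate up to a factor $(\log M)^{2/p}$. In particular, errors polynomially smaller than $n^{-1/4}$ hide the entire training block if they are measured in $L_4$, but not in general if they are measured in $L_p$ with $p<4$. The proof rests on a noise-sensitivity inequality for softmax selection that is independent of $n$ and requires no separation between policies.

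## 1 Introduction

Policy selection from observational data often has two stages. Outcome and propensity models are fitted on a training block, and DR scores on a separate scoring block are used to compare the candidates (Dudík et al., 2011; Chernozhukov et al., 2018). The exponential mechanism (McSherry & Talwar, 2007), calibrated to the range of one score, then gives differential privacy (DP) to the scoring records.

The paper *Global Sensitivity in Private Policy Selection with Nuisance-Fitted Doubly Robust Scores*, cited below as [GS], shows that the training records do not inherit this guarantee. One training record can move a utility by $n$, even with an exact propensity and a nearly exact outcome model. That paper restores pure DP by raising the calibration to order $n\beta$, where $\beta$ bounds the replace-one change in the fitted predictions.

The violation in [GS] uses a scoring block of probability at most $n^{-4n}$. This disproves DP, but leaves open whether an observer can learn anything on sampled data. A typical-case sensitivity calculation suggests that the observer can. A nuisance change of size $r$ moves utility differences by order $r\sqrt n$, which exceeds the mechanism's noise at nonparametric rates. We therefore ask:

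> *When the scoring block is drawn from the population, how much does the selected policy reveal about the training block, and does DR accuracy control it?*

Accuracy does control it, provided that it is measured in a strong enough norm. Outcome noise makes close contests rare, and policies that are close because they treat similar sets of records also receive similar perturbations. The utilities can therefore move far while the selection stays the same.

The contributions are as follows:

- **A noise-sensitivity inequality.** Centered perturbations of size $r$ in all $n$ scores change the selection with probability $O(r\log M)$. The library is arbitrary, outcomes may be discrete, and the perturbations may be correlated with the scores.
- **Leakage bounds for the unmodified mechanism.** Accuracy alone protects the whole training block. With a known propensity and a $\beta$-stable outcome learner, one training record leaks $O(\beta\log M)$, whatever the value of $n$.
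- **Matching lower bounds.** The sup-norm rate is exact up to constants, and the power of $n$ is exact in every $L_p$ with $p\ge2$.

## 2 Related Work

**Private two-stage causal learning.** Existing methods privatize the nuisance learners (Niu et al., 2022), aggregate predictions over folds (Lebeda et al., 2025), or calibrate the second stage to the stability of the first (Lee & Chen, 2026; [GS]). General black-box methods refit on many subsets (Steinke & Steinke, 2025). These approaches alter the procedure to obtain worst-case privacy. We leave the procedure unchanged and quantify a weaker form of protection.

**Privacy from random data.** Using the randomness of the data is the idea behind noiseless privacy (Bhaskar et al., 2011) and random DP (Hall et al., 2013). Total variation as a disclosure measure appears in Barber & Duchi (2014). Comparison with an output law determined by the population appears in perfect generalization (Cummings et al., 2016). Our criterion borrows these ideas.

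**Stability of maximizers.** Isolation lemmas bound the probability of a small gap between the best two solutions, with polynomial dependence on the number of random weights (Mulmuley et al., 1987; Beier & Vöcking, 2006). Nazarov (2003) and Kane (2014) obtain logarithmic dependence on the number of facets for the surface area and noise sensitivity of one polytope. We must control all $M$ selection regions together.

The closest result we know is that of Belloni, Fang & Shen (2024), who prove dimension-free anti-concentration for a difference of two Gaussian maxima. Their bounds deteriorate, or acquire an additive remainder, when competing coordinates are almost perfectly correlated. This happens for policies that differ on few records. Theorem 1 uses the fact that a policy assigns one action to each record, and needs neither separation nor Gaussianity. Its proof borrows the level-one inequality (Talagrand, 1996), the conversion of influences into first moments by monotonicity (as in Kane, 2014), and Stein's exchangeable pairs.

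## 3 Problem Setup

**Scores and selection.** Records $Z=(X,A,Y)$ take values in a standard Borel space, with $A\in[K]$ and $Y\in[-1,1]$. The scoring block $D^{\rm sc}=(Z_1,\dots,Z_n)$ is i.i.d. from $P$ and independent of the training block $D^{\rm tr}$. The true nuisance pair $\eta_0=(\mu_0,e_0)$ is given by $\mu_{0,a}(x)=\mathbb E[Y\mid X=x,A=a]$ and $e_{0,a}(x)=\mathbb P(A=a\mid X=x)$.

**Assumption 1.** *Every nuisance pair $\eta=(\mu,e)$, including $\eta_0$, satisfies $|\mu_a(x)|\le1$, and $e(x)$ is a probability vector with entries at least $\zeta>0$.*

**Assumption 2.** *$\operatorname{Var}(Y\mid X,A)\ge\sigma^2>0$ almost surely.*

Assumption 1 is the range condition of [GS], normalized. Assumption 2 is additional and allows binary outcomes. The score
$$\psi_a(Z;\eta)=\mu_a(X)+\frac{\mathbf 1\{A=a\}}{e_a(X)}\{Y-\mu_a(X)\}$$
is bounded in absolute value by $B=1+2/\zeta$. Fix a library $\pi_1,\dots,\pi_M$ with $M\ge2$, and a budget $\varepsilon\in(0,1]$. The mechanism releases $\widehat\pi=\pi_j$ with probability
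$$f_j(D^{\rm sc};\eta)\propto\exp\Big\{\lambda\sum_{i=1}^n\psi_{\pi_j(X_i)}(Z_i;\eta)\Big\},\qquad\lambda=\frac{\varepsilon}{4B},\tag{1}$$
where $\eta=\widehat\eta(D^{\rm tr})$. This is the fixed-score calibration of [GS], and it is $\varepsilon$-DP for scoring records.

**Leakage.** For two nuisance pairs, define
$$\Lambda(\eta,\eta')=\mathbb E\,\mathrm{TV}\big(f(D^{\rm sc};\eta),\,f(D^{\rm sc};\eta')\big).$$
This is the total variation distance between the two laws of $(D^{\rm sc},\widehat\pi)$. Suppose the training block is equally likely to be $S$ or $S'$. An observer who knows $P$, the learner, both candidate blocks, the scoring block, and the release has optimal success probability $\frac12+\frac12\Lambda(\widehat\eta(S),\widehat\eta(S'))$ of identifying it.

**Notation.** Put $L=\log M$ and $\nu=n\varepsilon^2/L$. Norms $\|\cdot\|_p$ of functions of $x$ are taken in $L_p(P_X)$. Constants $C$ may change from line to line and depend only on $K,\zeta,\sigma,B$.

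## 4 Leakage of Learned DR Utilities

### 4.1 Noise Sensitivity of Softmax Selection

Conditioning on the covariates gives an instance of the following model. The variables $Z_1,\dots,Z_n$ are independent. Each $Z_i$ determines a label $A_i\in[K]$ and a score vector $w_i\in[-B,B]^K$ satisfying:

**(N)** For every $c\in[K]$, $\mathbb P(A_i=c)\ge\zeta$. Given $A_i=c$, the coordinate $w_i(c)$ has variance at least $\sigma^2$, and the other coordinates are constant.

Candidate $j\in[M]$ has a fixed offset $\alpha_j$ and assigns a fixed action $a_{ji}\in[K]$ to record $i$. For an array $v=(v_i)$ of vectors in $\mathbb R^K$, write $v[j]=\sum_iv_i(a_{ji})$. Set
$$U_j=\alpha_j+w[j],\qquad f_j=\frac{\exp(\lambda U_j)}{\sum_k\exp(\lambda U_k)},\qquad0<\lambda\le\frac1{4B}.$$
The derivative of $f_j$ in a direction $\xi$ is $\lambda f_j\sum_kf_k(\xi[j]-\xi[k])$. Hence the expected $\ell_1$ speed of $f$ is at most the seminorm
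$$\Phi(\xi)=\lambda\,\mathbb E\sum_{j,k}f_jf_k\,\big|\xi[j]-\xi[k]\big|.$$

**Theorem 1.** *Assume (N). If each $\xi_i\in[-r,r]^K$ is a function of $Z_i$ with mean zero, then*
$$\Phi(\xi)\le Cr\log M.$$

The proof is in Appendix A. Bounding only the size of the perturbation would give order $\lambda r\sqrt{n\log M}$. Theorem 1 is free of both $n$ and $\lambda$. In a limit, it gives a dimension-free stability statement for combinatorial optimization.

**Corollary 1.** *Let $\mathcal F\subseteq\{0,1\}^J$ have $M\ge2$ members with arbitrary offsets $\alpha_x$. Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^J$. There is an absolute constant $C$ such that, for $r\in(0,1]$,*
$$\mathbb P\Big(\arg\max_{x\in\mathcal F}\{\alpha_x+\langle x,G\rangle\}\ne\arg\max_{x\in\mathcal F}\{\alpha_x+\langle x,G+rG'\rangle\}\Big)\le Cr\log M.$$

The full cube shows that the order is sharp. The $0/1$ structure matters. The maximizer of $xG-x^2/2$ over $x\in\{1/M,\dots,1\}$ is the grid point nearest to $G$, and it changes with probability of order $\min\{1,rM\}$.

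### 4.2 Leakage under Accuracy and Stability Bounds

The conditional bias of the DR score is
$$b_a(x;\eta)=\mathbb E[\psi_a(Z;\eta)\mid X=x]-\mu_{0,a}(x)=\Big(1-\frac{e_{0,a}(x)}{e_a(x)}\Big)\{\mu_a(x)-\mu_{0,a}(x)\}.\tag{2}$$
For two nuisance pairs $\eta,\eta'$, let
$$d(x)=\max_a\{|\mu_a(x)-\mu'_a(x)|+|e_a(x)-e'_a(x)|\},\qquad b(x)=\max_a|b_a(x;\eta)-b_a(x;\eta')|.$$

**Theorem 2.** *Under Assumptions 1 and 2, for every library, $p\in[2,\infty]$, and $q\in[1,2]$,*
$$\Lambda(\eta,\eta')\le C\Big\{L\nu^{1/p}\|d\|_p+\frac L\varepsilon\,\nu^{1/q}\|b\|_q\Big\}.$$
*In particular, $\Lambda(\eta,\eta')\le C\{L\|d\|_\infty+\sqrt{nL}\,\|b\|_2\}$.*

Taking $\eta'=\eta_0$ gives a guarantee that needs no stability. Consider the accuracy condition
$$\max_a\|\mu_a-\mu_{0,a}\|_p\le r_\mu,\qquad\max_a\|e_a-e_{0,a}\|_p\le r_e,\tag{3}$$
and define
$$\mathcal R_p=(r_\mu+r_e)\,L\,\nu^{1/p}+r_\mu r_e\,\frac L\varepsilon\,\nu^{\max\{1/2,\,2/p\}}.$$
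Thus $\mathcal R_\infty=(r_\mu+r_e)L+r_\mu r_e\sqrt{nL}$.

**Corollary 2** (The whole training block). *Under Assumptions 1 and 2, condition (3) implies $\Lambda(\eta,\eta_0)\le C\mathcal R_p$. Suppose $\widehat\eta(D^{\rm tr})$ satisfies (3) with probability at least $1-\alpha$. Then the law of $(D^{\rm tr},D^{\rm sc},\widehat\pi)$ is within $\alpha+C\mathcal R_p$ in total variation of a law under which $D^{\rm tr}$ is independent of $(D^{\rm sc},\widehat\pi)$.*

The next consequence uses the sup-norm stability and $L_2$ accuracy conditions of [GS].

**Corollary 3** (One training record). *Under Assumptions 1 and 2, let $S,S'$ be training blocks whose fitted outcome and propensity functions differ uniformly by at most $\beta_\mu$ and $\beta_e$. If $\widehat\eta(S)$ satisfies (3) with $p=2$, then*
$$\Lambda(\widehat\eta(S),\widehat\eta(S'))\le C\big\{(\beta_\mu+\beta_e)L+\sqrt{nL}\,(\beta_\mu r_e+\beta_er_\mu+\beta_\mu\beta_e)\big\}.$$
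*With a known propensity the bound is $C\beta_\mu\log M$, however inaccurate the outcome model is.*

These three results are proved in Appendix B.

### 4.3 Lower Bounds and the Role of the Norm

The upper bound is nearly attained by a learner that depends on a single training bit.

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Let $M=2^J$ with $J\ge1$, let $n\varepsilon^2\ge C_0L^3$, and let $p\in[2,\infty]$ and $r_\mu,r_e\in[0,1]$. There are a population with $K=2$, $\zeta=1/4$, $\sigma=1$, a library of size $M$, and a pair $\eta$ satisfying Assumption 1 and (3), such that*
$$\Lambda(\eta,\eta_0)\ge c\min\{1,\ L^{-2/p}\mathcal R_p\}.$$
*In this population, treatment is a fair coin.*

The proof is in Appendix C. Consider the learner that returns $\eta$ or $\eta_0$ according to the treatment of the first training record. It satisfies (3) on every training block, and the observer can guess that treatment with probability $\frac12+\frac12\Lambda(\eta,\eta_0)$.

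The bounds match up to constants when $p=\infty$ or $M$ is bounded. They also identify the critical rate. Fix $\varepsilon$, let $M$ be at most polynomial in $n$, and take $r_\mu=r_e=n^{-a}$. The worst-case leakage tends to zero if
$$a>\max\{1/4,\ 1/p\},$$
and stays bounded away from zero under the reverse strict inequality. The familiar $n^{-1/4}$ threshold therefore governs leakage exactly when $p\ge4$. In $L_2$, the threshold is $n^{-1/2}$.

**Scope of the noise condition.** Assumption 2 cannot be dropped. Take $Y\equiv0$, a known fair propensity, the two constant policies, and $\mu_1=\mu_2\equiv r$. The utility difference is zero under $\eta_0$, and is $2r$ times a sum of $n$ random signs under $\eta$. The leakage then has order $\min\{1,\varepsilon r\sqrt n\}$.

**Scope of the guarantee.** A bound on $\Lambda$ averages over the scoring block and is not DP. It does not cover an adversary who chooses scoring records, so it is consistent with the separation in [GS]. Our constants are not optimized, and the factor $L^{2/p}$ between the bounds remains open for finite $p$.

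## 5 Conclusion

DR accuracy does not bound the global sensitivity of a learned utility, but it does bound what the selected policy reveals on sampled data. Under sup-norm accuracy, the centered part of the nuisance error costs a factor $\log M$, and only the product bias accumulates with $n$. The protection fails when errors concentrate on a small region where the policies disagree. Accuracy in $L_2$ at the usual rates permits this concentration, while accuracy in $L_4$ rules it out.

## Appendix

## A Proofs of Theorem 1 and Corollary 1

We first treat perturbations that rescale the noise left after revealing side information. We then express every centered perturbation through perturbations of that kind.

### A.1 Preliminaries

Let $\varphi(t)=t\log(1/t)$ and $F_j=\mathbb Ef_j$, so that $\sum_j\varphi(F_j)\le L$. We use two facts.

**(F1)** Replacing one $w_i$ by any vector in $[-B,B]^K$ changes each $f_j$ by a factor of at most $\exp(4\lambda B)\le3$.

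**(F2)** $\lambda(U_k-U_j)=\log(f_k/f_j)\le\log(1/f_j)$.

Let $\delta_c$ be the $c$th unit vector of $\mathbb R^K$, and define
$$\rho_{ic}=\frac{\mathbf 1\{A_i=c\}\{w_i(c)-\mathbb E[w_i(c)\mid A_i=c]\}}{\mathbb P(A_i=c)\operatorname{Var}(w_i(c)\mid A_i=c)}.$$
Condition (N) gives
$$\mathbb E\rho_{ic}=0,\qquad\mathbb E[\rho_{ic}w_i]=\delta_c,\qquad|\rho_{ic}|\le R:=2B/(\zeta\sigma^2).\tag{4}$$

**Lemma 1** (Level-one inequality). *Let $h_i$ be independent and centered, with $|h_i|\le H$. If a random variable $f\in[0,1]$ has mean $\bar f>0$, then $\sum_i(\mathbb E[fh_i])^2\le2H^2\bar f^2\log(1/\bar f)$.*

*Proof.* Put $m_i=\mathbb E[fh_i]/\bar f$. Jensen's inequality under the density $f/\bar f$, followed by Hoeffding's lemma, gives
$$\exp\Big(\frac{\sum m_i^2}{H^2}\Big)\le\frac1{\bar f}\,\mathbb E\exp\Big(\frac{\sum m_ih_i}{H^2}\Big)\le\frac1{\bar f}\exp\Big(\frac{\sum m_i^2}{2H^2}\Big).$$
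Take logarithms. $\square$

### A.2 Rescaling the Unrevealed Noise

Call $T=(T_1,\dots,T_n)$ *side information* if the pairs $(Z_i,T_i)$ are independent across $i$, and each event $\{T_i=\bot\}$ has probability at least $1/2$ and is independent of $Z_i$. Write $\mathbb E_T$ for conditional expectation given $T$. Given $T$, the records are independent and the law of $Z_i$ depends only on $T_i$. It is the original law when $T_i=\bot$.

Fix $j$ and side information $T$, and put
$$\bar f=\mathbb E_Tf_j,\qquad g_i=\lambda\sum_{k:\,a_{ki}\ne a_{ji}}\mathbb E_T[f_jf_k].$$
By concavity, $\mathbb E\varphi(\bar f)\le\varphi(F_j)$.

**Lemma 2.** $\mathbb E\sum_ig_i^2/\bar f\le C\varphi(F_j)$.

*Proof.* Suppose $T_i=\bot$, and let $c=a_{ji}$. Set the coordinates of $w_i$ other than $c$ to their values on $\{A_i=c\}$, and set $w_i(c)=t$. Let $Q(t)$ be the average of the resulting $f_j$ over the other records, given $T$. Since
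$$\frac{\partial f_j}{\partial w_i(c)}=\lambda\sum_{k:\,a_{ki}\ne c}f_jf_k,$$
(F1) gives $Q'(t)\ge g_i/9$ on $[-B,B]$. Therefore
$$\mathbb E_T[f_j\rho_{ic}]=\frac{\operatorname{Cov}(Q(w_i(c)),w_i(c)\mid A_i=c)}{\operatorname{Var}(w_i(c)\mid A_i=c)}\ge\frac{g_i}9.$$
Applying Lemma 1 conditionally on $T$ yields
$$\sum_{i:\,T_i=\bot}g_i^2/\bar f\le162R^2\varphi(\bar f).$$
By (F1), changing $T_i$ to $\bot$ changes $\bar f$ by a factor of at most $3$, and $g_i$ by a factor of at most $9$. Since $T_i$ is independent of the other components of $T$,
$$\mathbb E[g_i^2/\bar f]\le2\cdot3^5\,\mathbb E[\mathbf 1\{T_i=\bot\}\,g_i^2/\bar f].$$
Sum over $i$. $\square$

**Lemma 3.** *Let $v_i=w_i-\mathbb E_Tw_i$. Then*
$$\lambda\sum_k\mathbb E\big[f_jf_k(v[j]-v[k])_+\big]\le LF_j+C\varphi(F_j).$$

*Proof.* With $\theta_k=\mathbb E_TU_k$, we have
$$v[j]-v[k]=(U_j-U_k)+(\theta_k-\theta_j).\tag{5}$$
By (F2), the positive part of the first term contributes at most $\mathbb E[f_j\sum_k\varphi(f_k)]\le LF_j$.

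For the second term, define
$$u_i=\bar f^{-1}\max_a\big|\mathbb E_T[f_j\{v_i(a_{ji})-v_i(a)\}]\big|.$$
Given $T$, choose a maximizing $a$ for each $i$ and apply Lemma 1 with $H=4B$. This gives $\bar f\sum_iu_i^2\le32B^2\varphi(\bar f)$.

By (5) and (F2),
$$\lambda(\theta_k-\theta_j)\le\log(1/f_j)+\lambda(v[j]-v[k]).$$
The left side is a function of $T$. Multiply by $f_j/\bar f$, apply $\mathbb E_T$, and use $\mathbb E_T\varphi(f_j)\le\varphi(\bar f)$ to obtain
$$\lambda(\theta_k-\theta_j)_+\le\log(1/\bar f)+\lambda\sum_{i:\,a_{ki}\ne a_{ji}}u_i.$$
Multiplying by $\mathbb E_T[f_jf_k]$ and summing over $k$ gives
$$\lambda\sum_k\mathbb E_T[f_jf_k]\,(\theta_k-\theta_j)_+\le\varphi(\bar f)+\sum_ig_iu_i.$$
Finally, Cauchy–Schwarz and Lemma 2 give
$$\mathbb E\sum_ig_iu_i\le\Big(\mathbb E\sum_i\frac{g_i^2}{\bar f}\Big)^{1/2}\Big(\mathbb E\,\bar f\sum_iu_i^2\Big)^{1/2}\le C\varphi(F_j).\qquad\square$$

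### A.3 Perturbations Generated by Symmetric Kernels

Let $Z_i'$ be an independent copy of $Z_i$. A bounded symmetric kernel $\kappa$ *generates* the vector
$$\mathbb E\big[\kappa(Z_i,Z_i')\{w_i(Z_i)-w_i(Z_i')\}\,\big|\,Z_i\big].$$
In the next lemma the kernel may depend on the candidate as well as on the record.

**Lemma 4.** *For each $j,i$, let $y_i^j$ be generated by a symmetric kernel $\kappa_{ji}$ with $|\kappa_{ji}|\le1$. Then*
$$\lambda\,\mathbb E\sum_{j,k}f_jf_k\big|y^j[j]-y^j[k]\big|\le CL.$$

*Proof.* For a family $v=(v^j)$ of arrays, put
$$\Psi(v)=\lambda\,\mathbb E\sum_{j,k}f_jf_k\big(v^j[j]-v^j[k]\big)_+.$$
This functional is subadditive and positively homogeneous.

Fix $j$ and construct side information independently across records. With probability $1/2$, set $T_i=\bot$. Otherwise, draw $Z_i'$. With conditional probability $\{1+\kappa_{ji}(Z_i,Z_i')\}/2$, reveal $Z_i$ and $Z_i'$ in uniformly random order. In the remaining case, reveal $Z_i$ alone.

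By symmetry of the kernel, either member of a revealed pair is equally likely to be $Z_i$. With $\bar w_i=w_i-\mathbb Ew_i$, it follows that
$$\mathbb E[w_i-\mathbb E_Tw_i\mid Z_1,\dots,Z_n]=\tfrac12\bar w_i+\tfrac18(\bar w_i+y_i^j)=\tfrac18(5\bar w_i+y_i^j).$$
The probabilities $f_k$ depend only on the records. Apply conditional Jensen's inequality and Lemma 3 for each $j$, with that candidate's side information, and sum over $j$. This gives $\Psi(5\bar w+y)\le CL$.

Zero kernels give $\Psi(\bar w)\le CL$. Since $\bar w$ does not depend on the candidate, exchanging $j$ and $k$ shows that $\Psi(-\bar w)=\Psi(\bar w)$. Hence
$$\Psi(y)\le\Psi(5\bar w+y)+5\Psi(-\bar w)\le CL.$$
The negated kernels bound $\Psi(-y)$ in the same way. Add the two bounds. $\square$

### A.4 Completion of the Proofs

*Proof of Theorem 1.* Since $\Phi$ is a seminorm, it suffices to treat $\xi_i=h_i\delta_c$ for a fixed $c$, where $h_i=h_i(Z_i)$ is centered and $|h_i|\le1$. Then $\xi[j]-\xi[k]=N_{jk}-N_{kj}$, where
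$$N_{jk}=\sum_ih_i\mathbf 1\{a_{ji}=c,\ a_{ki}\ne c\}.$$

Write $\rho_i=\rho_{ic}$ and $m_i=\mathbb E[h_iw_i]\in[-B,B]^K$. By (4), the symmetric kernel $-\{h_i(z)\rho_i(z')+\rho_i(z)h_i(z')\}$ generates $h_i\delta_c+\rho_im_i$. Likewise, $-\rho_i(z)\rho_i(z')$ generates $\rho_i\delta_c$. Thus
$$y_i^j=\mathbf 1\{a_{ji}=c\}(h_i\delta_c+\rho_im_i),\qquad\widetilde y_i^{\,k}=\{m_i(a_{ki})-m_i(c)\}\rho_i\delta_c$$
are generated by symmetric kernels bounded by $2R$ and $2BR^2$, respectively.

For $a=a_{ji}$ and $a'=a_{ki}$,
$$\begin{aligned}
y_i^j(a)-y_i^j(a')&=\mathbf 1\{a=c\}\big[h_i\mathbf 1\{a'\ne c\}+\rho_i\{m_i(c)-m_i(a')\}\big],\\
\widetilde y_i^{\,k}(a)-\widetilde y_i^{\,k}(a')&=\mathbf 1\{a=c\}\,\rho_i\{m_i(a')-m_i(c)\}.
\end{aligned}$$
Adding these identities and summing over $i$ gives
$$N_{jk}=(y^j[j]-y^j[k])-(\widetilde y^{\,k}[k]-\widetilde y^{\,k}[j]).$$
Lemma 4, rescaled, applies to both terms. Therefore $\Phi(\xi)\le2\lambda\,\mathbb E\sum_{j,k}f_jf_k|N_{jk}|\le CL$. $\square$

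*Proof of Corollary 1.* Attach $s$ independent records $(A,Y,Y')$ to each coordinate $l\in[J]$. Here $A$ is uniform on $\{1,2\}$, and $Y,Y'$ are uniform signs, all independent. Candidate $x$ has offset $\sqrt s\,\alpha_x$. It assigns action 1 to the records of coordinate $l$ if $x_l=1$, and action 2 otherwise.

For $t\in[0,1]$, the scores $w^t=(Y+trY')\delta_A$ satisfy (N) with $B=2$, $\zeta=1/2$, and $\sigma=1$. Take $\lambda=1/8$. Integrating Theorem 1 over $t$ bounds the expected total variation between the selection laws at $t=0$ and $t=1$ by $CrL$.

Subtract at each endpoint the term common to all candidates, and divide the utilities by $\sqrt s$. As $s\to\infty$, they converge jointly in law to the two objectives in the statement. These objectives have unique maximizers almost surely, and $\lambda\sqrt s\to\infty$. The expected total variation therefore converges to the probability that the maximizers differ. $\square$

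## B Proofs of Theorem 2 and Corollaries 2 and 3

**Lemma 5.** *In the model of Section 4.1, let $\xi_i$ be a function of $Z_i$ with $\max_a|\xi_i(a)|\le d_i$, where the $d_i$ are constants. Then:*

1. *$\Phi(\xi)\le2\lambda\sum_id_i$.*
2. *If the $\xi_i$ are centered, $\Phi(\xi)\le2\lambda(2L\sum_id_i^2)^{1/2}$.*
3. *If the $\xi_i$ are deterministic, $\Phi(\xi)\le C(L\sum_id_i^2)^{1/2}$.*

*Proof.* Part 1 is immediate. For part 2, note that $\Phi(\xi)\le\lambda\,\mathbb E[\max_j\xi[j]-\min_j\xi[j]]$, and apply the sub-Gaussian maximal inequality.

For part 3, use Lemma 2 with every $T_i=\bot$, writing $g_{ji}$ for the quantities associated with candidate $j$. It gives $\sum_ig_{ji}^2\le CF_j\varphi(F_j)$. Two applications of Cauchy–Schwarz yield
$$\Phi(\xi)\le2\sum_{j,i}d_ig_{ji}\le C\Big(\sum_id_i^2\Big)^{1/2}\sum_j\sqrt{F_j\varphi(F_j)}\le C\Big(L\sum_id_i^2\Big)^{1/2}.\qquad\square$$

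*Proof of Theorem 2.* Condition on $X_1,\dots,X_n$, and set $a_{ji}=\pi_j(X_i)$. Define
$$w_i^t(a)=(1-t)\psi_a(Z_i;\eta)+t\psi_a(Z_i;\eta'),\qquad\xi_i=w_i^1-w_i^0.$$
Given $A_i=c$, only coordinate $c$ of $w_i^t$ varies, and it is affine in $Y_i$ with slope at least one. Thus (N) holds for every $t\in[0,1]$. If $\Phi_t$ is the corresponding seminorm, the conditional expected total variation is at most $\frac12\int_0^1\Phi_t(\xi)\,dt$.

Assumption 1 gives $\max_a|\xi_i(a)|\le Cd(X_i)$. Split $\xi_i$ into its conditional mean, which is bounded by $b(X_i)$, and a centered part, which is bounded by $Cd(X_i)$. We bound the two contributions uniformly in $t$ and average over the covariates. A part whose bounding function has norm zero contributes nothing.

*Centered part.* Let $\tau=\nu^{1/p}\|d\|_p$. By Theorem 1, the records with $d(X_i)\le\tau$ contribute at most $C\tau L$. If $p=\infty$, there are almost surely no other records. Otherwise,
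$$\mathbb E[d^2\mathbf 1\{d>\tau\}]\le\tau^{2-p}\|d\|_p^p=\tau^2/\nu.$$
By Lemma 5(2) and Jensen's inequality, the remaining records contribute at most $C\varepsilon\tau\sqrt{nL/\nu}=C\tau L$.

*Mean part.* Let $\tau'=\nu^{1/q}\|b\|_q$. Since $1\le q\le2$,
$$\mathbb E[b^2\mathbf 1\{b\le\tau'\}]\le\tau'^2/\nu,\qquad\mathbb E[b\,\mathbf 1\{b>\tau'\}]\le\tau'/\nu.$$
Apply Lemma 5(3) to the records with $b(X_i)\le\tau'$, and Lemma 5(1) to the others. Their total contribution is at most
$$C\tau'\sqrt{nL/\nu}+C\varepsilon n\tau'/\nu=2C\tau'L/\varepsilon.$$
Adding the two parts proves the theorem. $\square$

*Proof of Corollary 2.* Take $\eta'=\eta_0$ and $q=\min\{2,p/2\}$. Then $\|d\|_p\le K(r_\mu+r_e)$. By (2) and Hölder's inequality, $\|b\|_q\le Kr_\mu r_e/\zeta$. Theorem 2 gives the first claim.

For the second claim, compare with the law in which (1) is run at $\eta_0$. Under that law, $(D^{\rm sc},\widehat\pi)$ is independent of $D^{\rm tr}$. The distance between the two laws is $\mathbb E\,\Lambda(\widehat\eta(D^{\rm tr}),\eta_0)\le\alpha+C\mathcal R_p$. $\square$

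*Proof of Corollary 3.* With $\eta=\widehat\eta(S)$ and $\eta'=\widehat\eta(S')$, identity (2) gives
$$b_a(\cdot\,;\eta')-b_a(\cdot\,;\eta)=\Big(1-\frac{e_{0,a}}{e_a}\Big)(\mu_a'-\mu_a)+\Big(\frac{e_{0,a}}{e_a}-\frac{e_{0,a}}{e_a'}\Big)(\mu_a'-\mu_{0,a}).$$
Hence $\|b\|_2\le C\{\beta_\mu r_e+\beta_e(r_\mu+\beta_\mu)\}$. Apply Theorem 2 with $p=\infty$ and $q=2$. $\square$

## C Proof of Theorem 3

All constants in this appendix are absolute. Here $B=9$ and $\lambda=\varepsilon/36$.

### C.1 Construction

Let $\omega_0=2J^3/(n\lambda^2)$, which is at most one if $C_0$ is large enough. Fix $\omega\in[\omega_0,1]$ and put $s=n\omega/(2J)$, so that $\lambda\sqrt s\ge J$.

Let $X$ equal each of $1,\dots,J$ with probability $\omega/J$, and $0$ otherwise. Let $A$ be uniform on $\{1,2\}$ and $Y$ a uniform sign, with $X,A,Y$ independent. Thus $\mu_0=0$ and $e_0=1/2$. The library contains all $2^J$ assignments on the cells $1,\dots,J$, each with action 1 at $X=0$.

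For $u\in[0,1]$ and $v\in[0,1/10]$, let $\eta$ agree with $\eta_0$ at $X=0$. Elsewhere set $\mu_1=\mu_2=u$ and $e_1=1/2+v$. We will show that
$$\Lambda(\eta,\eta_0)\ge c\min\{1,\ J(u+v+uv\sqrt s)\}.\tag{6}$$

### C.2 Proof of (6)

We may assume $u+v>0$. Since $s\ge36^2J^2$, Chernoff bounds show that all $J$ cell counts lie in $[s,4s]$ with probability at least $1/2$. Condition on covariates with this property.

Let $S_i=1$ if $A_i=1$ and $S_i=-1$ otherwise, and put $V_i=S_iY_i$. The $S_i$ and $V_i$ are independent uniform signs. The sums of $\psi_1-\psi_2$ over cell $l$, under $\eta_0$ and under $\eta$, are
$$W_l=2\sum_{i:X_i=l}V_i,\qquad W_l'=\frac{W_l+G_l}{1-4v^2},\qquad\text{where }G_l=\sum_{i:X_i=l}\{4uv-2S_i(u+2vV_i)\}.$$
Let $\ell(t)=1/(1+\exp(-t))$. The mechanism chooses the actions of the cells independently. It chooses action 1 with probability $\ell(\lambda W_l)$ under $\eta_0$, and $\ell(\lambda W_l')$ under $\eta$.

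**Reduction to an independent sum.** With $\operatorname{sgn}(0)=1$, put
$$Q_l=\ell(\lambda|W_l|),\qquad D_l=\log\frac{Q_l}{\ell(\lambda\operatorname{sgn}(W_l)W_l')}.$$
Comparing the two probabilities of the most likely policy under $\eta_0$ gives
$$\mathrm{TV}\ge\Big(\prod_lQ_l\Big)\Big|1-\exp\Big(-\sum_lD_l\Big)\Big|\ge\frac12\Big(\prod_lQ_l\Big)\min\Big\{1,\Big|\sum_lD_l\Big|\Big\}.$$
The atoms of $W_l$ have mass at most $C/\sqrt s$. Hence
$$\mathbb E(1-Q_l)\le\mathbb E\exp(-\lambda|W_l|)\le\frac C{\lambda\sqrt s}\le\frac CJ.$$
Since $Q_l\ge1/2$, it follows that $\mathbb E\prod_lQ_l\ge c$.

Let $\widetilde{\mathbb P}$ have density proportional to $\prod_lQ_l$. Under this law the cells remain independent, and each event within one cell keeps at least half of its probability. It suffices to prove the lower bound in (6) for $\widetilde{\mathbb E}\min\{1,|\sum_lD_l|\}$.

**Two events in each cell.** Define
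$$\gamma=\sqrt s\,\min\{1,\ u/2+v+4uv\sqrt s\},\qquad\tau=\max\{\gamma/4,\ 1/\lambda\}\in[36,\sqrt s].$$
With probability at least $1/4$, both $W_l\ge0$ and $G_l\ge0$. On this event $D_l\le0$.

Next, $W_l$ lies on a lattice of spacing 4, so Stirling's formula gives $\mathbb P(-\tau\le W_l<0)\ge c\tau/\sqrt s$. On this event at least $s/4$ of the $V_i$ in the cell equal $1$. Given the $V_i$, the centered part of $G_l$ is then a weighted sum of signs with variance at least $s(u+2v)^2$. Its fourth moment is at most three times its squared variance. By Paley–Zygmund and symmetry, it is at least half its standard deviation with probability at least $3/32$.

When that happens, $G_l\ge\gamma$. Since $v\tau\le\gamma$ and $v\le1/10$,
$$W_l'-W_l=\frac{G_l+4v^2W_l}{1-4v^2}\ge\frac\gamma2,\qquad D_l=\int_{\lambda W_l}^{\lambda W_l'}\ell(t)\,dt.$$
If $\tau=1/\lambda$, the integrand is at least $\ell(-1)>1/4$. If $\tau=\gamma/4$, the interval contains $[0,\lambda\gamma/4]$, where $\ell\ge1/2$. In both cases $D_l\ge\lambda\gamma/8$. We have shown that
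$$\widetilde{\mathbb P}(D_l\le0)\ge\frac18,\qquad\widetilde{\mathbb P}\Big(D_l\ge\frac{\lambda\gamma}8\Big)\ge\frac{c\tau}{\sqrt s}.$$

**Combining the cells.** Let $(D_l^*)$ be an independent copy of $(D_l)$ under $\widetilde{\mathbb P}$. Symmetrization and Lévy's inequality give
$$\widetilde{\mathbb P}\Big(\Big|\sum_lD_l\Big|\ge\frac{\lambda\gamma}{16}\Big)\ge\frac14\,\widetilde{\mathbb P}\Big(\max_l|D_l-D_l^*|\ge\frac{\lambda\gamma}8\Big)\ge c\min\Big\{1,\frac{J\tau}{\sqrt s}\Big\}.$$
Therefore
$$\Lambda(\eta,\eta_0)\ge c\min\{1,\lambda\gamma\}\min\{1,J\tau/\sqrt s\}.$$
If $\lambda\gamma\ge4$, substitute $\tau=\gamma/4$. Otherwise, substitute $\tau=1/\lambda$ and use $J\le\lambda\sqrt s$. In either case the right side is at least a constant times $\min\{1,J\gamma/\sqrt s\}$, which proves (6).

### C.3 Choice of Parameters

Take $u=\min\{1,r_\mu\omega^{-1/p}\}$ and $v=\min\{1/10,r_e\omega^{-1/p}\}$. Then $\eta$ satisfies (3). If either cap is active, (6) is bounded below by a constant. Otherwise, (6) gives
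$$\Lambda(\eta,\eta_0)\ge c\min\big\{1,\ (r_\mu+r_e)L\,\omega^{-1/p}+r_\mu r_e\sqrt{nL}\,\omega^{1/2-2/p}\big\}.$$
Recall that $\omega_0\asymp L^2/\nu$ and $\sqrt{nL}=(L/\varepsilon)\nu^{1/2}$. Up to constants:

- The choice $\omega=\omega_0$ gives the first term of $\mathcal R_p$ multiplied by $L^{-2/p}$.
- For $p\le4$, the same choice gives the second term multiplied by $L^{1-4/p}$, which is at least $cL^{-2/p}$ because $p\ge2$.
- For $p\ge4$, the choice $\omega=1$ gives the second term of $\mathcal R_p$.

Taking the better of the two choices proves the theorem. $\square$
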